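\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage[nospace,noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{requirement}{Requirement}

\newcommand{\R}{\mathbb R}
\newcommand{\Rplus}{\R_{\ge 0}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\sr}{^\star}
\newcommand{\inv}{^{-1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\vsig}{\varsigma}
\newcommand{\jac}{{\rm D}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\newcounter{assc}
\newenvironment{ass}{\par\addvspace{.5em}\noindent\refstepcounter{assc}\textbf{A\theassc)}\itshape}{\par\addvspace{.5em}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Regulation Theorem for\\ ``Class-Type'' Identification-Based Internal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
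\maketitle

\begin{abstract}
Bin and Marconi proved that a high-gain post-processing regulator with an input-to-state stable identifier makes the asymptotic regulation error at most $c/g^d$ times the asymptotic prediction error, where $g$ and $d$ are the gain and the order of the internal model. Their theorem concerns multivariable nonlinear systems satisfying a minimum-phase-type condition, a positivity condition on the high-frequency matrix, and global Lipschitz and boundedness conditions. This note gives a short, self-contained proof. Once signals are measured against the running maximum of a scaled error, one scalar inequality yields completeness of solutions, boundedness of the errors and the asymptotic bound, with thresholds of explicit form for the four gains. No small-gain theorem is invoked. Two conventions used in the original proof are made explicit: the stability bounds hold from every initial time, and the observer nonlinearity is Lipschitz at the steady states. Examples show that the statement can fail if either is dropped.
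\end{abstract}

\section{Introduction}\label{sec:intro}
Let a plant with state $x$, input $u$ and regulation error $e$ be driven by an exosystem with state $w$, according to
\begin{equation*}
\dot w=s(w),\qquad \dot x=f(w,x,u),\qquad e=h_e(w,x).
\end{equation*}
In \emph{approximate} output regulation one looks for a feedback making $\limsup_{t\to\infty}|e(t)|$ small. Working in the non-equilibrium framework of \cite{BI03}, and with an internal model of the kind introduced in \cite{BI04}, Bin and Marconi \cite{BM} constructed a regulator for a class of possibly non-square systems in which the internal model processes $e$ and is tuned online by an identifier. Their main result \cite[Theorem~1]{BM} says that, under the assumptions recalled in Section~\ref{sec:main}, if four gains $\rho,g,\kappa,\ell$ are chosen large in this order, then
\begin{equation}\label{eq:claim}
\limsup_{t\to\infty}|e(t)|\le\frac{c}{g^d}\limsup_{t\to\infty}|\vep\sr(t,\theta\sr(t))|.
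\end{equation}
Here $\vep\sr(t,\theta\sr(t))$ is the steady-state prediction error of the best model available to the identifier, and $c$ is independent of the gains. Three lines of earlier work bear on the proof of \eqref{eq:claim}.

{\em Nested small-gain arguments.} In \cite{BM}, transient estimates for four subsystems are obtained by appeal to standard high-gain arguments, each with its own threshold. They are combined with the stability bounds of the identifier and of the residual plant dynamics in two rounds of the nonlinear small-gain arguments of \cite{JTP}. More than twenty auxiliary constants appear, and their dependence on the gains has to be followed through both rounds to recover the factor $g^{-d}$.

{\em Related regulators.} A non-adaptive post-processing design is analysed in \cite{BMpost}, where the error is bounded semiglobally by the worst model mismatch on an attractor. Identifiers are combined with Luenberger-type internal models in \cite{BBM20} and, in discrete time, in \cite{BBM21}. These works treat different regulators, and we know of no proof of \cite[Theorem~1]{BM} other than the original one.

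{\em Asymptotic gains and growth rates.} Measuring signals by their upper limits, as in \cite{Teel}, removes transients from small-gain computations, but boundedness must then be established separately. In adaptive control, boundedness is classically obtained by comparing signals with their running maximum \cite{GRC,NA}.

In this note the last two ideas are merged into one seminorm, which is finite on the closed-loop errors before anything is known about stability and which ignores initial conditions. We take the error coordinates of \cite{BM} and rescale them by powers of the gains, as is usual in high-gain analysis \cite{Khalil}. The scaling is chosen so that one elementary estimate for linear systems bounds all four subsystems by the same finite number $N$. Adding the four bounds gives
\begin{equation}\label{eq:key}
N\le k\|\vep\sr\|+k\Big(\frac1\rho+\frac\rho g+\frac g\kappa+\frac{g\kappa^n}{\ell}\Big)N,
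\end{equation}
with $k$ independent of the gains and $n$ the length of the longest integrator chain in the plant. The last term is then absorbed into the left-hand side, as in the classical argument of \cite{Zames}. This single step replaces both small-gain rounds and all the intermediate thresholds, and it shows how large each gain has to be.

\section{Main Result}\label{sec:main}
The setting is that of \cite{BM}. We write $|f|_{[\tau,t]}$ for the supremum of $|f|$ on $[\tau,t]$. Given $\beta\in\cKL$ and $\alpha>0$, a signal $y$ is called \emph{$(\beta,\alpha)$-ISS with input $f$} if
\begin{equation}\label{eq:iss}
|y(t)|\le\beta(|y(\tau)|,t-\tau)+\alpha|f|_{[\tau,t]}
\end{equation}
for all $0\le\tau\le t$ in its domain. In \cite{BM} these input-to-state stability bounds are displayed with $\tau=0$ and used through the arguments of \cite{JTP}, which restart them at later times. Section~\ref{sec:ex1} shows that this reading is needed.

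\subsection{The class of systems}
The plant has state $x=\col(x_0,\chi,\zeta)$ and equations
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_0&=f_0(w,x)+b(w,x)u\\
\dot\chi&=F\chi+H\zeta,\qquad e=C\chi\\
\dot\zeta&=q(w,x)+\Omega(w,x)u,
\end{aligned}
\end{equation}
with sufficiently smooth data, $e,\zeta\in\R^{n_e}$, $u\in\R^{n_u}$, $n_u\ge n_e$, and $w$ a solution of $\dot w=s(w)$ on $\Rplus$. The matrices $F,H,C$ are block diagonal and describe $n_e$ chains of integrators of lengths $n_1,\dots,n_{n_e}$. In the $i$th block, $F_i$ is the $n_i\times n_i$ upper shift matrix, $H_i=\col(0,\dots,0,1)$ and $C_i=(1\ 0\,\cdots\,0)$. We put $n:=\max_in_i$. The plant is subject to two assumptions.

\begin{ass}\label{A1}
There are $\beta_0\in\cKL$ and $\alpha_0>0$ such that to each solution $(w,x,u)$ of \eqref{eq:plant} there corresponds a steady state $x\sr=\col(x_0\sr,0,0)$, $u\sr$, defined on $\Rplus$, for which
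\begin{align*}
\dot x_0\sr&=f_0(w,x\sr)+b(w,x\sr)u\sr\\
0&=q(w,x\sr)+\Omega(w,x\sr)u\sr
\end{align*}
and $x_0-x_0\sr$ is $(\beta_0,\alpha_0)$-ISS with input $(\chi,\zeta)$.
\end{ass}

\begin{ass}\label{A2}
For some full-rank $\cL\in\R^{n_u\times n_e}$, the matrix $B:=\Omega(w,x)\cL$ is bounded and satisfies $B+B^\top\ge I$ for all $(w,x)$, and the map $\bar q:=B\inv q$ is Lipschitz.
\end{ass}

\subsection{The regulator structure}
The regulator consists of an internal model with state $\eta=\col(\eta_1,\dots,\eta_d)$, $\eta_i\in\R^{n_e}$, a derivative observer with state $\xi=\col(\xi_1,\xi_2)\in\R^{2n_e}$, an identifier with state $\vsig$ in a finite-dimensional normed space, and a static stabiliser:
\begin{equation}\label{eq:reg}
\begin{aligned}
\dot\eta&=\Phi(\eta,\theta)+\col(gh_1e,\dots,g^dh_de)\\
\dot\xi_1&=\xi_2-m_1\rho(\xi_1-\eta_d)\\
\dot\xi_2&=\dot\psi(\xi_2,\eta,\vsig)-m_2\rho^2(\xi_1-\eta_d)\\
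\dot\vsig&=\varphi(\vsig,\xi_2,\eta),\qquad\theta=\gamma(\vsig)\\
u&=\cL\big(\ell K(\kappa)(\chi+C^\top\eta_1)-\ell\zeta+K_w\nu(x\sr,w)\big).
\end{aligned}
\end{equation}
Here $\Phi(\eta,\theta):=\col(\eta_2,\dots,\eta_d,\psi(\eta,\theta))$, and $K(\kappa)$ is block diagonal with blocks
\begin{equation*}
K^i(\kappa):=-\begin{pmatrix}c^i_1\kappa^{n_i}&c^i_2\kappa^{n_i-1}&\cdots&c^i_{n_i}\kappa\end{pmatrix}.
\end{equation*}
The coefficients are fixed so that the polynomials
\begin{equation}\label{eq:poly}
\begin{gathered}
\lambda^d+h_1\lambda^{d-1}+\dots+h_d,\qquad\lambda^2+m_1\lambda+m_2,\\
\lambda^{n_i}+c^i_{n_i}\lambda^{n_i-1}+\dots+c^i_1,\qquad i=1,\dots,n_e,
\end{gathered}
\end{equation}
are Hurwitz. The feedforward term $K_w\nu$ is optional, and $K_w$ may depend on $\kappa$ and $\ell$. The maps $\psi$, $\varphi$, $\gamma$ and $\dot\psi$ are described next. As in \cite{BM}, the symbol $\dot\psi$ names a function and not a time derivative.

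\subsection{The internal model and its prediction error}
The matrix $K(\kappa)C^\top=-\diag(c^i_1\kappa^{n_i})$ is invertible. Hence the equation
\begin{equation}\label{eq:etastar}
\ell K(\kappa)C^\top\eta_1\sr+K_w\nu(x\sr,w)=-\bar q(w,x\sr)
\end{equation}
determines a signal $\eta_1\sr$, which is the value of $\eta_1$ giving $\dot\zeta=0$ at $x=x\sr$. We let\footnote{In \cite{BM} these signals are written in Lie derivative notation, and $\eta\sr_{i+1}=\dot\eta\sr_i$ is the property used there.} $\eta\sr_{i+1}:=\dot\eta\sr_i$ and $\eta\sr:=\col(\eta_1\sr,\dots,\eta_d\sr)$. The prediction error of the model $\psi(\cdot,\theta)$ is
\begin{equation*}
\vep\sr(t,\theta):=\dot\eta_d\sr(t)-\psi(\eta\sr(t),\theta).
\end{equation*}
The design rests on a class $\cH\sr$ of signals expected to contain $(\dot\eta_d\sr,\eta\sr)$.

\begin{ass}\label{A3}
The model $\psi$ is Lipschitz and has a locally Lipschitz derivative, and all members of $\cH\sr$ take values in one compact set $H\sr$. Neither $H\sr$ nor the Lipschitz constants depend on $\kappa$ and $\ell$.
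\end{ass}

\subsection{The identifier}
Models are ranked by a cost of the form
\begin{equation}\label{eq:cost}
\int_0^tc_\vep\big(t,\tau,|\vep\sr(\tau,\theta)|\big)\,d\tau+c_r(\theta),
\end{equation}
with $c_\vep$ and $c_r$ nonnegative. The identifier is fixed before the gains and meets the following requirement.

\begin{requirement}[Identifier Requirement]\label{req}
The map $\varphi$ is locally Lipschitz, and $\gamma$ is Lipschitz with a locally Lipschitz derivative. There are $\beta_\vsig\in\cKL$, $\alpha_\vsig>0$ and a compact set $S\sr$ such that each $(\dot\eta_d\sr,\eta\sr)\in\cH\sr$ admits a unique $\vsig\sr:\Rplus\to S\sr$ with these properties:
\begin{itemize}
\item whenever $(\delta',\delta'')$ is locally integrable, each maximal solution of $\dot\vsig=\varphi(\vsig,\dot\eta_d\sr+\delta',\eta\sr+\delta'')$ is complete, and $\vsig-\vsig\sr$ is $(\beta_\vsig,\alpha_\vsig)$-ISS with input $(\delta',\delta'')$;
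\item $\theta\sr(t):=\gamma(\vsig\sr(t))$ minimises \eqref{eq:cost} for each $t\ge0$.
\end{itemize}
\end{requirement}

Taking $(\delta',\delta'')=0$ and $\vsig(0)=\vsig\sr(0)$ in the first item shows that
\begin{equation}\label{eq:sigstar}
\dot\vsig\sr=\varphi(\vsig\sr,\dot\eta_d\sr,\eta\sr).
\end{equation}
The second item gives \eqref{eq:claim} its meaning and plays no part in the proof.

Finally, $\dot\psi$ is a bounded function that on $H\sr\times S\sr$ satisfies
\begin{equation}\label{eq:dpsi}
\dot\psi(\xi_2,\eta,\vsig)=\jac\psi(\eta,\theta)\col\big(\Phi(\eta,\theta),\jac\gamma(\vsig)\varphi(\vsig,\xi_2,\eta)\big)
\end{equation}
with $\theta=\gamma(\vsig)$, and for which there is $l_\psi>0$ such that
\begin{equation}\label{eq:dpsilip}
|\dot\psi(y)-\dot\psi(y\sr)|\le l_\psi|y-y\sr|
\end{equation}
for all $y$ and all $y\sr\in H\sr\times S\sr$. These are equations (15) and (16) of \cite{BM}, where the second is stated as a property of the construction. It holds whenever the bounded function $\dot\psi$ is Lipschitz on a neighbourhood of $H\sr\times S\sr$, for instance if the right-hand side of \eqref{eq:dpsi} is saturated at a high enough level. It does not hold for every bounded extension (Section~\ref{sec:ex2}), so we include it in the definition of $\dot\psi$.

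\subsection{The asymptotic regulation result}
By a solution of the closed-loop system we mean one defined on an interval $[0,T)$ and unbounded if $T<\infty$. This covers all complete solutions and, when $\dot\psi$ is continuous, all maximal ones.

\begin{theorem}\label{thm}
Let A\ref{A1}--A\ref{A3} and Requirement~\ref{req} hold, with ISS understood as in \eqref{eq:iss}, and let $\dot\psi$ satisfy \eqref{eq:dpsi} and \eqref{eq:dpsilip}. Assume that $(\dot\eta_d\sr,\eta\sr)\in\cH\sr$ whenever $\kappa,\ell>1$. Then there are constants $c>0$ and $R>1$, independent of the gains, such that, if
\begin{equation}\label{eq:gains}
\rho\ge R,\quad g\ge R\rho,\quad\kappa\ge Rg,\quad\ell\ge Rg\kappa^n,
\end{equation}
then every solution of \eqref{eq:plant}, \eqref{eq:reg} is complete, has $x-x\sr$, $\eta$, $\xi$ and $\vsig$ bounded, and satisfies \eqref{eq:claim}.
\end{theorem}

This is \cite[Theorem~1]{BM}, with the thresholds left unspecified there given by $\rho\sr=R$, $g\sr(\rho)=R\rho$, $\kappa\sr(g)=Rg$ and $\ell\sr(g,\kappa)=Rg\kappa^n$. The constants $c$ and $R$ depend only on the dimensions, the coefficients in \eqref{eq:poly}, the numbers $\alpha_0$, $\alpha_\vsig$, $l_\psi$, $\sup|B|$, and the Lipschitz constants of $\bar q$, $\psi$ and $\gamma$. We call these quantities the \emph{data}. The proof is in the Appendix, and its only tool is the lemma of the next section.

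\section{Weighted Asymptotic Gains}\label{sec:lemma}
Let $0<T\le\infty$, and let $W:[0,T)\to[1,\infty)$ be nondecreasing, and unbounded if $T<\infty$. For a locally bounded measurable signal $f$ on $[0,T)$, define
\begin{equation}\label{eq:norm}
\|f\|:=\limsup_{t\to T}\frac{|f(t)|}{W(t)}.
\end{equation}
This quantity is homogeneous and subadditive, and it respects pointwise bounds.

\begin{lemma}\label{lem}
(a) If $y$ is $(\beta,\alpha)$-ISS with input $f$, then $\|y\|\le\alpha\|f\|$.

(b) Let $\dot y=\mu A(t)y+f$, where $\mu>0$, $|A(t)|\le a$ and $PA(t)+A(t)^\top P\le-I$ for a constant matrix $P=P^\top>0$. Then
\begin{equation*}
\mu\|y\|+\|\dot y\|\le k_0\|f\|,
\end{equation*}
with $k_0$ depending only on $a$ and $P$.
\end{lemma}
\begin{proof}
(a) Since $W$ is nondecreasing, \eqref{eq:iss} gives
\begin{equation*}
\frac{|y(t)|}{W(t)}\le\frac{\beta(|y(\tau)|,t-\tau)}{W(t)}+\alpha\sup_{[\tau,T)}\frac{|f|}{W}.
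\end{equation*}
The first term on the right vanishes as $t\to T$: its numerator is bounded, and tends to zero if $T=\infty$, while its denominator diverges if $T<\infty$. Let $t\to T$ and then $\tau\to T$.

(b) For $f=0$, the function $y^\top Py$ decays at least at rate $\mu/|P|$. The transition matrix is therefore bounded by $k_1\exp(-\mu(t-\tau)/(2|P|))$, with $k_1^2=|P||P\inv|$. Variation of constants yields \eqref{eq:iss} with $\alpha=2k_1|P|/\mu$, so $\mu\|y\|\le2k_1|P|\,\|f\|$ by (a). The equation itself gives $\|\dot y\|\le a\mu\|y\|+\|f\|$.
\end{proof}

By the Lyapunov equation, part (b) applies to every constant Hurwitz matrix $A$.

\section{Examples: The Role of the Two Conventions}\label{sec:ex}
The following examples are not used in the proof. They explain why \eqref{eq:iss} and \eqref{eq:dpsilip} belong to the statement. In both, $n_e=n_u=n=d=1$, $\Omega=\cL=1$, $\nu=0$, $\gamma(\vsig)=\vsig\in\R$, all coefficients in \eqref{eq:poly} equal one, and the cost is $\int_0^t|\vep\sr(\tau,\theta)|^2d\tau+\theta^2$. In both, Requirement~\ref{req} holds with $S\sr=\{0\}$.

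\subsection{Bounds from the initial time only}\label{sec:ex1}
Take $\dot w=1$, $\dot x_0=\zeta$ and $q=\sin x_0\sin w$, together with $\psi=\dot\psi=0$ and $\varphi=-\vsig$. Let $\cH\sr$ consist of the continuous signals with values in $[-1,1]^2$. Since $x_0-\chi$ is constant, the choice $x_0\sr\equiv x_0(0)$ satisfies the bound in A\ref{A1} for $\tau=0$, with $\alpha_0=2$. Moreover, $\eta\sr=\sin x_0\sr\sin w/(\ell\kappa)$, so the other hypotheses hold. If $w(0)=x_0(0)=0$ and $\chi(0)=-1$, then $\vep\sr=0$, whereas
\begin{equation*}
\ddot e+\ell\dot e+\ell\kappa(e+\eta)=\sin(1+e)\sin t,\qquad\dot\eta=ge.
\end{equation*}
The transfer function from the forcing term to $e$ is $\lambda/(\lambda^3+\ell\lambda^2+\ell\kappa\lambda+\ell\kappa g)$, which is stable for $\ell>g$. If $e\to0$, the forcing would be $\sin1\sin t+o(1)$, and $e$ would approach a nonzero sinusoid, a contradiction. Thus a bound from $\tau=0$ alone admits steady states for which \eqref{eq:claim} is false. The choice $x_0\sr\equiv x_0(0)-\chi(0)$ satisfies A\ref{A1} for all $\tau$, and Theorem~\ref{thm} applies to it.

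For the identifier, the bound from $\tau=0$ is enough if $\cH\sr$ contains the forward time shifts of $(\dot\eta_d\sr,\eta\sr)$. By time invariance, this is the case when $\cH\sr$ contains the pairs generated by all the steady states allowed by A\ref{A1}. Indeed, apply that bound, for the pair shifted by $\tau$, to both $\vsig(\tau+\cdot)$ and $\vsig\sr(\tau+\cdot)$. The triangle inequality gives \eqref{eq:iss} for $\vsig-\vsig\sr$, with the first term replaced by a bounded function of $t$ vanishing at infinity. The proof of Lemma~\ref{lem}(a) needs no more.

\subsection{An arbitrary bounded extension}\label{sec:ex2}
Let $x_0$ be absent, and take $q=0$, $\psi(\eta,\theta)=\theta$, $\varphi=\xi_2-\vsig$, $\cH\sr=\{0\}$ and $H\sr=\{0\}$. Then $\vep\sr(t,\theta\sr(t))=0$. The function $\dot\psi=\min\{1,|\xi_2|^{1/2}\}$ is bounded and continuous, and it satisfies \eqref{eq:dpsi} but not \eqref{eq:dpsilip}. For all gains larger than one, the closed-loop system has the equilibrium
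\begin{equation*}
\xi_2=\vsig=\frac1{\rho^2},\quad\eta=-e=\frac1{g\rho^2},\quad\xi_1=\eta+\frac1{\rho^3},\quad\zeta=0,
\end{equation*}
at which \eqref{eq:claim} fails.

\section{Conclusions}
The regulation theorem of \cite{BM} follows from one estimate for stable linear systems and one scalar inequality. Weighting by the running maximum of the error makes separate arguments for completeness and boundedness unnecessary, and the required separation of the gains is expressed by the single constant $R$ in \eqref{eq:gains}. The argument does not produce the transient estimate that appears as an intermediate step in \cite{BM}, which is not part of the theorem.

\appendices
\section{Proof of Theorem \ref{thm}}
Fix gains $\rho,g,\kappa,\ell>1$, a solution on $[0,T)$, and the associated signals $x\sr$, $\eta\sr$, $\vsig\sr$, $\theta\sr$. The symbol $\lesssim$ denotes an inequality up to a factor depending only on the data. Write $\tilde\eta:=\eta-\eta\sr$, $\tilde\vsig:=\vsig-\vsig\sr$, $\psi\sr:=\psi(\eta\sr,\theta\sr)$ and $\vep\sr:=\dot\eta_d\sr-\psi\sr$. Since $H\sr$ and $S\sr$ are compact, $\eta\sr$, $\vsig\sr$, $\psi\sr$ and $\vep\sr$ are bounded.

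\smallskip
{\em Error equations.} Let $\Lambda$ be block diagonal with blocks $\diag(1,\kappa,\dots,\kappa^{n_i-1})$. Then $|\Lambda\inv|\le1$, $|\Lambda|\le\kappa^n$ and $|K(\kappa)\Lambda|\lesssim\kappa^n$. Define $X:=\col(p,r,v,z)$ by
\begin{equation}\label{eq:X}
\begin{aligned}
p_i&:=g^{d-i}\tilde\eta_i,\qquad i=1,\dots,d\\
r&:=\col\big(\rho(\xi_1-\eta_d\sr),\ \xi_2-\psi\sr\big)\\
v&:=g^d\Lambda\inv(\chi+C^\top\tilde\eta_1)\\
z&:=g^d\zeta-K(\kappa)\Lambda v.
\end{aligned}
\end{equation}
We have $|\tilde\eta|\le|p|$ and, because $C\Lambda=C$ and $CC^\top=I$,
\begin{subequations}\label{eq:inv}
\begin{gather}
g^de=Cv-gp_1\label{eq:inva}\\
\rho(\xi_1-\eta_d)=r_1-\rho p_d,\quad\xi_2-\dot\eta_d\sr=r_2-\vep\sr\label{eq:invb}\\
g^d\chi=\Lambda v-gC^\top p_1,\quad g^d\zeta=z+K(\kappa)\Lambda v\label{eq:invc}\\
u=-\cL\big(\ell g^{-d}z+\bar q(w,x\sr)\big),\label{eq:invd}
\end{gather}
\end{subequations}
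where the last identity uses \eqref{eq:etastar}. Define the matrices $A_p$, $A_r$, $A_v$ by
\begin{align*}
A_pp&:=\col(p_2-h_1p_1,\dots,p_d-h_{d-1}p_1,-h_dp_1)\\
A_rr&:=\col(r_2-m_1r_1,-m_2r_1)\\
A_v&:=F+HK(1).
\end{align*}
They do not depend on the gains, and they are Hurwitz because their eigenvalues are the roots of \eqref{eq:poly}. Note also that $FC^\top=0$ and $\Lambda\inv(F+HK(\kappa))\Lambda=\kappa A_v$. Differentiating each line of \eqref{eq:X} and substituting the corresponding line of \eqref{eq:inv} gives
\begin{equation}\label{eq:err}
\begin{aligned}
\dot p&=gA_pp+\col(h_1Cv,\dots,h_dCv)+\col(0,\dots,0,\Delta_p)\\
\dot r&=\rho A_rr+\rho^2\col(m_1p_d,m_2p_d)+\col(-\rho\vep\sr,\Delta_r)\\
\dot v&=\kappa A_vv+\Lambda\inv Hz+gC^\top\dot p_1\\
\dot z&=-\ell Bz+g^dB\Delta_z-K(\kappa)\Lambda\dot v,
\end{aligned}
\end{equation}
in which $B$ is evaluated along the solution and
\begin{align*}
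\Delta_p&:=\psi(\eta,\theta)-\psi\sr-\vep\sr\\
\Delta_r&:=\dot\psi(\xi_2,\eta,\vsig)-d\psi\sr/dt\\
\Delta_z&:=\bar q(w,x)-\bar q(w,x\sr).
\end{align*}
As $\dot\eta\sr=\Phi(\eta\sr,\theta\sr)+\col(0,\dots,0,\vep\sr)$, the chain rule, \eqref{eq:sigstar} and \eqref{eq:dpsi} give
\begin{equation*}
\frac{d\psi\sr}{dt}=\dot\psi(\dot\eta_d\sr,\eta\sr,\vsig\sr)+\frac{\partial\psi}{\partial\eta_d}(\eta\sr,\theta\sr)\,\vep\sr.
\end{equation*}
Hence \eqref{eq:dpsilip}, \eqref{eq:invb} and the Lipschitz continuity of $\psi$, $\gamma$ and $\bar q$ imply
\begin{equation}\label{eq:Delta}
|\Delta_p|+|\Delta_r|\lesssim|X|+|\tilde\vsig|+|\vep\sr|,\qquad|\Delta_z|\lesssim|x-x\sr|.
\end{equation}

\smallskip
{\em The scalar inequality.} If $X$ is bounded, then so are $\eta$, $\xi$, $\chi$, $\zeta$ by \eqref{eq:X}, and hence $x_0-x_0\sr$ and $\vsig$ by A\ref{A1} and Requirement~\ref{req}. This forces $T=\infty$. Therefore
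\begin{equation*}
W(t):=1+|X|_{[0,t]}
\end{equation*}
is an admissible weight in \eqref{eq:norm}. With this weight $\|X\|\le1$, so
\begin{equation*}
N:=\|X\|+\|\vep\sr\|<\infty.
\end{equation*}

Apply Lemma~\ref{lem}(a) to the identifier, whose input is $(\delta',\delta'')=(r_2-\vep\sr,\tilde\eta)$, and to $x_0-x_0\sr$. With \eqref{eq:invc}, this yields
\begin{equation*}
\|\tilde\vsig\|\lesssim N,\qquad g^d\|x-x\sr\|\lesssim g^d\|(\chi,\zeta)\|\lesssim g\kappa^nN.
\end{equation*}
By \eqref{eq:Delta}, then, $\|\Delta_p\|+\|\Delta_r\|\lesssim N$ and $g^d\|\Delta_z\|\lesssim g\kappa^nN$. Now apply Lemma~\ref{lem}(b) to the four lines of \eqref{eq:err} in order, taking $A=-B$ and $P=I$ in the last, as A\ref{A2} allows:
\begin{equation}\label{eq:four}
\begin{aligned}
g\|p\|+\|\dot p\|&\lesssim N\\
\rho\|r\|&\lesssim(\rho^2/g)N+\rho\|\vep\sr\|+N\\
\kappa\|v\|+\|\dot v\|&\lesssim\|z\|+g\|\dot p\|\lesssim gN\\
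\ell\|z\|&\lesssim g^d\|\Delta_z\|+\kappa^n\|\dot v\|\lesssim g\kappa^nN.
\end{aligned}
\end{equation}
Dividing these lines by $g$, $\rho$, $\kappa$, $\ell$ and adding proves \eqref{eq:key}, with a constant $k\ge1$ depending only on the data.

\smallskip
{\em Conclusion.} Let $R:=8k$. Under \eqref{eq:gains}, the last term of \eqref{eq:key} is at most $N/2$, and so
\begin{equation}\label{eq:N}
\|X\|\le N\le2k\|\vep\sr\|.
\end{equation}
Suppose that $X$ is unbounded. Then $W\to\infty$, so $\|\vep\sr\|=0$. But $|X(t)|=W(t)-1$ along a sequence of times tending to $T$, so $\|X\|=1$, contradicting \eqref{eq:N}. Thus $X$ is bounded, which gives $T=\infty$ and the boundedness claims, as noted above. Finally, \eqref{eq:inva}, the first line of \eqref{eq:four} and \eqref{eq:N} yield
\begin{equation*}
g^d\|e\|\le\|v\|+g\|p\|\lesssim N\lesssim\|\vep\sr\|.
\end{equation*}
Multiplying by the finite limit of $W$ turns this into \eqref{eq:claim}.\hfill$\blacksquare$

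\end{document}
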